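\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm,palatino,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The size of the set of approximate equilibria\\ of a Fragile multi-CPR Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Fragile multi-CPR Game, $n$ prospect-theoretic players divide their endowments among $m$ common-pool resources that may fail when overused. Pelekis et al.~\cite{PPATP} proved that the Generalized Nash equilibria form a set of Lebesgue measure zero, provided that $m\le n$ and the effective rates of return have negative first and second derivatives. We prove a quantitative version of this theorem for all $n\ge2$ and $m\ge 1$. Suppose only that each effective rate of return falls with a definite slope wherever it is small, a condition implied by concavity. Then the $\eps$-equilibria have measure $O(\eps^{\min\{n,m\}})$ when $n\ge3$, and $O(\eps^{\min\{2,m/2\}})$ when $n=2$. The constants do not depend on any smoothness, and both exponents are best possible under this condition. For exact equilibria the condition can be dropped: with arbitrary rates of return their Hausdorff dimension is at most $nm-\min\{n,m\}$. For twice differentiable effective rates with negative derivative it is at most $m$. Both dimension bounds are attained.
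\end{abstract}

\section{Prologue, earlier work and main results}

This article is about a game in which several users share common-pool resources (CPRs), such as fisheries or computing facilities, which become more likely to collapse the more heavily they are used. Hota, Garg and Sundaram~\cite{Hota} modelled a single resource of this kind, with players who evaluate gains and losses according to prospect theory, and gave conditions under which the Nash equilibrium is unique. Pelekis, Promponas, Alvarado, Tsiropoulou and Papavassiliou~\cite{PPATP} introduced the version with several resources. Under a concavity assumption, and with at least as many players as resources, they showed that its equilibria form a null set.

With linear value functions, the game is an atomic splittable congestion game on parallel links in which part of the demand may be withheld. For splittable congestion games with differentiable, strictly increasing and convex costs, uniqueness of equilibrium was proved by Orda, Rom and Shimkin~\cite{ORS} on parallel links, and recently by Harks~\cite{Harks} for arbitrary polymatroid bases. These results, like those of~\cite{Hota,PPATP}, concern exact equilibria and rest on first order conditions.

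We ask how large the set of equilibria can be when the players ignore gains of at most $\eps$, and when the returns need not be concave or smooth. A resource that begins to deteriorate at a sharp threshold is a basic example. Neither a measure-zero theorem nor a uniqueness theorem gives a rate in $\eps$, and in this generality uniqueness is false. Under a weak non-degeneracy assumption we determine the worst-case rate for every $n\ge 2$ and $m\ge1$. We are not aware of an earlier estimate of this kind for the game. We first recall the setting of~\cite{PPATP}, and then state our results in Subsection~\ref{sec:results}.

\subsection{Fragile multi-CPR game}

Write $[n]=\{1,\ldots,n\}$ and $r_+=\max\{r,0\}$. There are $n\ge2$ players and $m\ge1$ CPRs. Player $i$ chooses a vector $\xb_i=(x_{i1},\ldots,x_{im})$ in
\[
C_m=\Big\{\zb\in[0,1]^m:\ \sum_{j\in[m]} z_j\le1\Big\}.
\]
Given a profile $\xb=(\xb_i,\xb_{-i})\in C_m^n$, set
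\[
X_j=\sum_{i\in[n]}x_{ij},\qquad Y_{ij}=X_j-x_{ij},\qquad s_i=1-\sum_{j\in[m]}x_{ij}.
\]
Thus $X_j$ is the total investment in CPR $j$, and $Y_{ij}$ is the part of it due to the opponents of player $i$. We call $s_i$ the \emph{slack} of player $i$. The same quantities for a profile $\xb'$ carry a prime.

CPR $j$ has a rate of return $\mR_j:[0,\infty)\to(1,\infty)$ and a failure probability $p_j:[0,\infty)\to[0,1]$, where $p_j(0)=0$ and $p_j(t)=1$ for $t\ge1$. Player $i$ has parameters $a_i\in(0,1]$ and $k_i>0$, and her utility is
\[
\mV_i(\xb_i;\xb_{-i})=\sum_{j\in[m]}x_{ij}^{a_i}\,\mF_{ij}(X_j),
\qquad
\mF_{ij}(t)=(\mR_j(t)-1)^{a_i}(1-p_j(t))-k_ip_j(t).
\]
These data define a \emph{Fragile multi-CPR Game}, and $\mF_{ij}$ is called an \emph{effective rate of return}. No continuity or monotonicity is included in the definition.

Let $\omega_{ij}=\inf\{t\ge0:\mF_{ij}(t)\le0\}$. Then $\omega_{ij}\le1$, and $\mF_{ij}>0$ on $[0,\omega_{ij})$. We use the constraint policies of~\cite{PPATP}, namely
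\[
\vartheta_i(\xb_{-i})=\{\zb\in C_m:\ z_j\le(\omega_{ij}-Y_{ij})_+\text{ for all }j\in[m]\}.
\]

\begin{definition}[$\eps$-GNE]
Let $\eps\ge0$. A profile $\xb$ is an \emph{$\eps$-Generalized Nash equilibrium} if, for every $i\in[n]$, we have $\xb_i\in\vartheta_i(\xb_{-i})$ and
\[
\mV_i(\zb;\xb_{-i})\le\mV_i(\xb_i;\xb_{-i})+\eps\quad\text{for all }\zb\in\vartheta_i(\xb_{-i}).
\]
The set of such profiles is denoted $\mN_\eps$. The elements of $\mN_0$ are the \emph{Generalized Nash equilibria} (GNEs).
\end{definition}

The analysis in~\cite{PPATP} is carried out under the following hypothesis.

\begin{assumption}\label{ass:old}
Each $\mF_{ij}$ is continuous on $[0,1]$ and twice differentiable on $(0,1)$, where it satisfies $\mF_{ij}'<0$ and $\mF_{ij}''<0$.
\end{assumption}

Let $\mL^d$ denote $d$-dimensional Lebesgue outer measure.

\begin{theorem}[{\cite[Theorems 2 and 4]{PPATP}}]\label{thm:old}
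Under Assumption~\ref{ass:old} the set $\mN_0$ is non-empty. If moreover $m\le n$, then $\mL^{nm}(\mN_0)=0$.
\end{theorem}

\subsection{Approximate equilibria}\label{sec:results}

A bound on $\mL^{nm}(\mN_\eps)$ has to involve a unit of utility, since all feasible profiles are $\eps$-GNEs when the returns are small enough. The next hypothesis supplies one. It says that an effective rate of return is never both small and flat.

\begin{assumption}\label{ass:new}
There is $\eta>0$ such that, for all $i\in[n]$, $j\in[m]$ and $0\le t<t'\le\omega_{ij}$,
\[
\mF_{ij}(t)\ge\eta\qquad\text{or}\qquad \mF_{ij}(t)-\mF_{ij}(t')\ge\eta\,(t'-t).
\]
\end{assumption}

If all $\mF_{ij}$ are concave on $[0,1]$, then Assumption~\ref{ass:new} holds with $\eta=\frac12\min_{i,j}\mF_{ij}(0)$. Indeed, $\mF_{ij}(t)<\eta$ implies $t>0$ and
\[
\frac{\mF_{ij}(t)-\mF_{ij}(t')}{t'-t}\ge\frac{\mF_{ij}(0)-\mF_{ij}(t)}{t}\ge\eta .
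\]
In particular, Assumption~\ref{ass:old} implies Assumption~\ref{ass:new}. The latter also allows the rates to oscillate and jump arbitrarily while they stay above $\eta$.

Put $a=\min_i a_i$ and
\[
\kappa=\begin{cases}\min\{n,m\},& n\ge3,\\ \min\{2,m/2\},& n=2.\end{cases}
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $m\ge1$ there is a constant $C=C(n,m)$ such that every Fragile multi-CPR Game with $n$ players and $m$ CPRs which satisfies Assumption~\ref{ass:new} obeys
\[
\mL^{nm}(\mN_\eps)\le C\Big(\frac{\eps}{a\eta}\Big)^{\kappa}\qquad\text{for all }\eps>0 .
\]
\end{theorem}

Letting $\eps\to0$ gives the measure-zero statement of Theorem~\ref{thm:old}, without the restriction $m\le n$. The exponent cannot be increased.

\begin{theorem}\label{thm:sharp}
For all $n\ge2$ and $m\ge1$ there is $c=c(n,m)>0$ with the following properties.
\begin{enumerate}
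\item Some game satisfying Assumption~\ref{ass:new} has $\mL^{nm}(\mN_\eps)\ge c\,\eps^\kappa$ for all $\eps\in(0,1]$.
\item For every $\eps\in(0,1]$, some game satisfying Assumption~\ref{ass:old}, with $a=1$ and all $\mF_{ij}(0)=1$, has $\mL^{nm}(\mN_\eps)\ge c\,\eps^{\min\{n,m\}}$.
\end{enumerate}
\end{theorem}

The game in the second part depends on $\eps$, but always admits $\eta=1/2$. So for $n\ge3$, Theorem~\ref{thm:main} is optimal as a uniform bound even within the class studied in~\cite{PPATP}.

For exact equilibria, Assumption~\ref{ass:new} can be dropped as well. Let $\dim_H$ denote Hausdorff dimension.

\begin{theorem}\label{thm:dim}
Let $n\ge2$ and $m\ge1$.
\begin{enumerate}
\item Every Fragile multi-CPR Game satisfies $\dim_H\mN_0\le nm-\min\{n,m\}$. In particular, $\mL^{nm}(\mN_0)=0$.
\item If each $\mF_{ij}$ is twice differentiable on $(0,1)$ with $\mF_{ij}'<0$, then $\dim_H\mN_0\le m$.
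\end{enumerate}
For all such $n$ and $m$, each bound is attained by a game in the corresponding class.
\end{theorem}

\subsection{Brief outline of the proofs}

We compare two approximate equilibria directly. If a player's opponents invest more in a CPR in the second one, then the total investment in that CPR cannot be much smaller there, as long as she has enough slack to make up the difference. For $\eps=0$ and without a budget, this is the revealed-preference argument from Cournot oligopoly~\cite{McManus,RS,AL}. Together with Minty's parametrization of monotone sets~\cite{Minty}, it gives the first part of Theorem~\ref{thm:dim}. That parametrization is put to a similar use in optimal transport in~\cite{MPW}, and in a quantitative form in~\cite{CPT}.

For $\eps>0$ the comparison yields planar sets that are only almost monotone, and only within strips whose width is governed by the slack. In~\cite{PPATP} best responses are divided into two types, according to whether the slack vanishes. Here all dyadic sizes of the slack have to be considered. We prove an $L^2$ bound for the integral operator of an almost monotone set, and a second bound which lets us sum over the sizes of the slack without losing a logarithm. These are then applied to the two players with the largest slacks.

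\subsection{Organization}

Section~\ref{sec:mono} contains the comparison of two equilibria. Sections~\ref{sec:sets} and~\ref{sec:aux} develop the analytic estimates. Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:dim} are proved in Sections~\ref{sec:main}, \ref{sec:sharp} and~\ref{sec:dim}, respectively, and Section~\ref{sec:end} discusses what remains. Throughout, the constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $n$ and $m$. We write $|A|=\mL^1(A)$, and $\|\cdot\|$ is the norm of $L^2(\R)$.

\section{Monotonicity of total investment}\label{sec:mono}

The following lemma is the only place where utilities enter the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:exchange}
Let $\xb,\xb'\in\mN_\eps$, and let $i,j$ be such that $x_{ij},x'_{ij}>0$. Put $u=Y'_{ij}-Y_{ij}$ and $v=X_j-X'_j$, and suppose that $0<v\le s_i'$.
\begin{enumerate}
\item If $\eps=0$, then $u\le0$.
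\item If Assumption~\ref{ass:new} holds, then $uv\le 2\eps/(a\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $u>0$. Write $\alpha=a_i$, $b=x'_{ij}$, $P=\mF_{ij}(X'_j)$ and $Q=\mF_{ij}(X_j)$. Then $x_{ij}=b+u+v\le1$. Since $X_j'<X_j\le\omega_{ij}$, we have $P>0$.

At $\xb$, player $i$ may lower her investment in CPR $j$ to $b+u$, which makes the total $X'_j$. At $\xb'$, she may raise it to $b+v$, which makes the total $X_j$. Hence
\begin{equation}\label{eq:two}
(b+u)^\alpha P\le(b+u+v)^\alpha Q+\eps,\qquad (b+v)^\alpha Q\le b^\alpha P+\eps .
\end{equation}
We shall use that $(r+h)^\alpha-r^\alpha\ge\alpha h$ for $0\le r\le r+h\le1$. Multiply the first inequality in~\eqref{eq:two} by $(b+v)^\alpha$ and the second by $(b+u+v)^\alpha$, and add. Since $(b+u)(b+v)=b(b+u+v)+uv$, this gives
\[
\alpha uvP\le2\eps .
\]
This is impossible when $\eps=0$, and it proves the second statement when $P\ge\eta$.

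If $P<\eta$, then $P-Q\ge\eta v$ by Assumption~\ref{ass:new}. Adding the inequalities in~\eqref{eq:two} gives
\[
P\,[(b+u)^\alpha-b^\alpha]-Q\,[(b+u+v)^\alpha-(b+v)^\alpha]\le2\eps .
\]
By concavity of $r\mapsto r^\alpha$ the first bracket is at least the second, which is at least $\alpha u$. As $P>0$, the left side is at least $\alpha u(P-Q)\ge\alpha\eta uv$.
\end{proof}

\section{Almost monotone sets}\label{sec:sets}

For $\gamma\ge0$, call a set $S\subset[0,1]^2$ \emph{$\gamma$-monotone} if
\[
(y-y')(t'-t)\le\gamma\qquad\text{for all }(y,t),(y',t')\in S .
\]
For any compact $S\subset[0,1]^2$, let $S(t)=\{y:(y,t)\in S\}$, and let $d_S(t)$ be the diameter of $S(t)$, taken to be zero if $S(t)$ is empty. Let $H_S(t)$ be the open middle third of the convex hull of $S(t)$, so that $|H_S(t)|=d_S(t)/3$. Finally, set
\[
A_S(y)=\{t:y\in H_S(t)\},\qquad T_Sf(t)=\int_{S(t)}f(y)\,dy .
\]
The maximum and minimum of $S(t)$ are semicontinuous on the set where $S(t)\neq\emptyset$, so all these objects are Borel. For compact $S$ and $S'$, the definition gives
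\begin{equation}\label{eq:third}
t\in A_S(y),\ t'\in A_{S'}(y)\quad\Longrightarrow\quad \max S(t)-\min S'(t')\ge\frac{d_S(t)+d_{S'}(t')}3 .
\end{equation}

\begin{lemma}\label{lem:operator}
Let $S$ be compact and $\gamma$-monotone. Then:
\begin{enumerate}
\item $\int_{A_S(y)}d_S(t)\,dt\le6\gamma$ for every $y$;
\item $\|T_Sf\|\lesssim\sqrt\gamma\,\|f\|$ for every $f\in L^2(\R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:third} and $\gamma$-monotonicity, any $t,t'\in A_S(y)$ satisfy $(d_S(t)+d_S(t'))\,|t-t'|\le3\gamma$. Let $\ell$ be the diameter of $A_S(y)$, which we may assume to be positive. For each $t\in A_S(y)$ we have $\sup_{t'\in A_S(y)}|t-t'|\ge\ell/2$, and therefore $d_S(t)\le6\gamma/\ell$. Since $|A_S(y)|\le\ell$, the first statement follows.

Let $Mf(y)$ be the supremum of the averages of $|f|$ over the intervals containing $y$. The Hardy--Littlewood theorem~\cite[Chapter~I]{Stein} states that $\|Mf\|\lesssim\|f\|$. For $y\in H_S(t)$ we have $|T_Sf(t)|\le d_S(t)Mf(y)$. Squaring and averaging over $H_S(t)$ yields
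\[
|T_Sf(t)|^2\le3d_S(t)\int_{H_S(t)}Mf(y)^2\,dy,
\]
which also holds when $d_S(t)=0$. Integrating in $t$ and using the first statement, we obtain
\[
\|T_Sf\|^2\le3\int Mf(y)^2\int_{A_S(y)}d_S(t)\,dt\,dy\le18\gamma\|Mf\|^2 .\qedhere
\]
\end{proof}

The next lemma will handle the budget constraints, which couple different CPRs.

\begin{lemma}\label{lem:pair}
Let $S,S'$ be compact and $\gamma$-monotone, and let $I$ be a bounded interval. Put
\[
G(t,t')=\mL^2\{(y,y')\in S(t)\times S'(t'):y+y'\in I\}.
\]
Then all non-negative $f,g\in L^2(\R)$ satisfy
\[
\iint G(t,t')f(t)g(t')\,dt\,dt'\lesssim\gamma\,|I|\,\|f\|\,\|g\| .
\]
\end{lemma}

\begin{proof}
The adjoint of $T_S$ is $T_S^*f(y)=\int\mathbf 1_S(y,t)f(t)\,dt$. By Fubini's theorem, the left side is the integral over $I$ of the convolution of $T_S^*f$ with $T_{S'}^*g$. This convolution is pointwise at most $\|T_S^*f\|\,\|T_{S'}^*g\|$, and Lemma~\ref{lem:operator} applies.
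\end{proof}

\begin{lemma}\label{lem:cells}
Let $0<h\le1$. A $\gamma$-monotone set meets $O((h+\sqrt\gamma)/h^2)$ of the squares $[kh,(k+1)h]\times[lh,(l+1)h]$, where $k,l\in\mathbb Z$.
\end{lemma}

\begin{proof}
If the set meets the squares indexed by $(k,l)$ and $(k+r,l-r)$, where $r\ge1$, then $(r-1)^2h^2\le\gamma$. So it meets at most $2+\sqrt\gamma/h$ squares with a given value of $k+l$. Only $O(1/h)$ such values occur.
\end{proof}

\section{Auxiliary functions}\label{sec:aux}

In this section and the next, we fix $\eps>0$ and a game satisfying Assumption~\ref{ass:new}, and put
\[
\gamma=\frac{2\eps}{a\eta}.
\]
We assume $\gamma\le1$, since otherwise Theorem~\ref{thm:main} is trivial. Let $E$ be the closure of the set of $\eps$-GNEs all of whose coordinates are positive. Then $E$ is compact, $\mL^{nm}(\mN_\eps)\le\mL^{nm}(E)$, and $X_j\le1$ on $E$ for every $j$. For $\xb,\xb'\in E$ and all $i,j$ we have
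\begin{equation}\label{eq:star}
0<X_j-X_j'<s_i'\quad\Longrightarrow\quad (Y'_{ij}-Y_{ij})(X_j-X'_j)\le\gamma .
\end{equation}
This follows from Lemma~\ref{lem:exchange} by taking limits, because the inequalities on the left are strict.

Let $D=\{2^k\gamma:\ k=0,1,2,\ldots\}\cap(0,2)$. We say that a slack $s$ has \emph{scale} $\gamma$ if $s\le\gamma$, and that it has scale $\delta\in D\setminus\{\gamma\}$ if $\delta/2\le s\le\delta$. The least $\delta\in D$ with $s\le\delta$ is always a scale of $s$. For $\delta\in D$, define compact sets and auxiliary functions by
\[
S_{ij}^\delta=\{(Y_{ij},X_j):\ \xb\in E\text{ and }s_i\text{ has scale }\delta\},\qquad w_{ij}^\delta(t)=|S^\delta_{ij}(t)| .
\]
For all $\delta,\delta'\in D$,
\begin{equation}\label{eq:scales}
(y,t)\in S_{ij}^\delta,\quad(y',t')\in S_{ij}^{\delta'},\quad0<t'-t<\delta/2\quad\Longrightarrow\quad(y-y')(t'-t)\le\gamma .
\end{equation}
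For $\delta>\gamma$ this is a case of~\eqref{eq:star}, and for $\delta=\gamma$ it holds because $|y-y'|\le1$. In particular, $S_{ij}^\delta\cap(\R\times W)$ is $\gamma$-monotone for every closed interval $W$ of length $\delta/4$. For such $W$, Lemma~\ref{lem:operator} with $f=\mathbf 1_{[0,1]}$ gives
\begin{equation}\label{eq:window}
\int_W(w_{ij}^\delta)^2\lesssim\gamma .
\end{equation}
Hence $\delta\|w_{ij}^\delta\|^2\lesssim\gamma$ for each scale. We now show that the sum over all scales obeys the same bound.

\begin{lemma}\label{lem:sum}
For all $i\in[n]$ and $j\in[m]$ we have $\sum_{\delta\in D}\delta\,\|w^\delta_{ij}\|^2\lesssim\gamma$.
\end{lemma}

\begin{proof}
Write $d_\delta$ and $A_\delta$ for $d_S$ and $A_S$ when $S=S_{ij}^\delta$. Let $\mu_{\delta,y}$ be the measure on $\R$ with density $d_\delta\mathbf 1_{A_\delta(y)}$. By Fubini's theorem,
\[
\|w_{ij}^\delta\|^2\le\|d_\delta\|^2=3\int_0^1\mu_{\delta,y}(\R)\,dy .
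\]
It therefore suffices to prove $\sum_\delta\delta\,\mu_{\delta,y}(\R)\lesssim\gamma$ for fixed $y$.

For $u\in\R$ let $I_\delta(u)=(u-\delta/2,\,u-\delta/4]$. We claim that
\begin{equation}\label{eq:claim}
\sum_{\delta\in D}\mu_{\delta,y}(I_\delta(u))\le15\gamma .
\end{equation}
Each term is at most $6\gamma$, by the first part of Lemma~\ref{lem:operator}. If the sum is not zero, let $\Delta$ be the largest scale with a non-zero term, and pick $t\in I_\Delta(u)\cap A_\Delta(y)$. Let $\delta\le\Delta/4$ and $t'\in I_\delta(u)\cap A_\delta(y)$. Then $\Delta/8<t'-t<\Delta/2$, so~\eqref{eq:third} and~\eqref{eq:scales} give $d_\delta(t')\le24\gamma/\Delta$. The term of scale $\delta$ is thus at most $6\gamma\delta/\Delta$. These terms add up to at most $3\gamma$, and the scales $\Delta$ and $\Delta/2$ contribute at most $12\gamma$. This proves~\eqref{eq:claim}.

For $t\in[0,1]$, the set of $u$ with $t\in I_\delta(u)$ is a subinterval of $[0,2]$ of length $\delta/4$. Integrating~\eqref{eq:claim} over $u\in[0,2]$ gives $\sum_\delta\delta\,\mu_{\delta,y}(\R)\le120\gamma$.
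\end{proof}

Define $\sigma_\delta\ge0$ by $\sigma_\delta^2=(\delta/\gamma)\sum_{i,j}\|w_{ij}^\delta\|^2$. We shall use Lemma~\ref{lem:sum} in the form
\begin{equation}\label{eq:sigma}
\|w_{ij}^\delta\|\le\sigma_\delta\sqrt{\gamma/\delta},\qquad\sum_{\delta\in D}\sigma_\delta^2\lesssim1 .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}: the upper bound}\label{sec:main}

For $\delta\le\Delta$ in $D$, let $E_{\Delta,\delta}$ consist of those $\xb\in E$ for which $s_1$ has scale $\Delta$, $s_2$ has scale $\delta$, and $s_i\le\delta$ for all $i\ge3$. Let $E^*$ be the union of these sets. It contains every $\xb\in E$ with $s_1\ge\cdots\ge s_n$. On $E_{\Delta,\delta}$ we have
\begin{equation}\label{eq:budgets}
\sum_jY_{1j}\in[n-1-n\delta,\,n-1],\qquad
\sum_j(X_j-Y_{2j})\in[1-\delta,\,1],\qquad
\sum_jX_j\in[n-n\Delta,\,n].
\end{equation}
A \emph{$\delta$-window} is an interval $[k\delta/4,(k+1)\delta/4]$ with $k\in\mathbb Z$. Each $\Delta$-window is the union of $\Delta/\delta$ consecutive $\delta$-windows.

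We show that $\mL^{nm}(E^*)\lesssim\gamma^\kappa$, beginning with two players.

\begin{lemma}\label{lem:n2}
If $n=2$, then $\mL^{2m}(E^*)\lesssim\gamma^{\min\{2,m/2\}}$.
\end{lemma}

\begin{proof}
Put $E_\Delta=\bigcup_{\delta\le\Delta}E_{\Delta,\delta}$. The change of variables $\xb\mapsto(Y_{1j},X_j)_{j\in[m]}$ preserves measure. On $E_\Delta$ the $j$-th pair lies in $S_{1j}^\Delta$, whose area is at most $\|w_{1j}^\Delta\|\le\sigma_\Delta\sqrt{\gamma/\Delta}$. If $m=1$, then~\eqref{eq:budgets} and $X_1\le1$ force $\Delta\ge1/2$, and the result follows.

Let $m\ge2$, and fix the pairs with $j\ge3$. By~\eqref{eq:budgets}, each of $Y_{11}+Y_{12}$ and $X_1+X_2$ is then confined to an interval of length $2\Delta$. In particular, $(X_1,X_2)$ lies in one of $O(1/\Delta)$ products $W\times W'$ of $\Delta$-windows. Apply Lemma~\ref{lem:pair} to $S_{11}^\Delta\cap(\R\times W)$ and $S_{12}^\Delta\cap(\R\times W')$, with $f=\mathbf 1_W$ and $g=\mathbf 1_{W'}$. It shows that each product contributes $O(\gamma\Delta^2)$ to the measure of the first two pairs. Therefore
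\[
\mL^{2m}(E_\Delta)\lesssim\gamma\Delta\Big(\sigma_\Delta\sqrt{\gamma/\Delta}\Big)^{m-2}.
\]
This is $O(\gamma^{m/2}\sqrt\Delta)$ for $m\in\{2,3\}$, and $O(\gamma^2\sigma_\Delta^2)$ for $m\ge4$. Summing over $\Delta\in D$, and using~\eqref{eq:sigma}, completes the proof.
\end{proof}

Now let $n\ge3$. We describe the $j$-th \emph{column} $(x_{1j},\ldots,x_{nj})$ of a profile by the coordinates
\begin{equation}\label{eq:coords}
(X_j,\,Y_{1j},\,Y_{2j},\,x_{4j},\ldots,x_{nj}).
\end{equation}
This linear change of variables and its inverse have integer matrices, so it preserves measure.

\begin{lemma}\label{lem:few}
If $n\ge3$, and either $m=1$ or $m>n$, then $\mL^{nm}(E^*)\lesssim\gamma^{\min\{n,m\}}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:coords} and~\eqref{eq:sigma}, the $j$-th columns of the profiles in $E_{\Delta,\delta}$ form a set of $n$-dimensional measure at most
\[
\int w_{1j}^\Delta\,w_{2j}^\delta\le\sigma_\Delta\sigma_\delta\frac{\gamma}{\sqrt{\Delta\delta}} .
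\]
If $m=1$, then~\eqref{eq:budgets} and $Y_{11}\le1$ force $\Delta\ge\delta\ge1/3$, and we are done.

Let $m>n$. Once the first $m-1$ columns are fixed, the bounds on the slacks confine the last one to a box of volume $\Delta\delta^{n-1}$. Since $\gamma\le\sqrt{\Delta\delta}$ and $m-1\ge n$, we get
\[
\mL^{nm}(E_{\Delta,\delta})\lesssim\sigma_\Delta\sigma_\delta\,\Delta\delta^{n-1}\Big(\frac\gamma{\sqrt{\Delta\delta}}\Big)^{n}
\le\gamma^n(\sigma_\Delta^2+\sigma_\delta^2)\Big(\frac\delta\Delta\Big)^{n/2-1}.
\]
As $n/2-1\ge1/2$, the sum over all pairs $\delta\le\Delta$ is $O(\gamma^n)$, by~\eqref{eq:sigma}.
\end{proof}

In the remaining range we have to treat two CPRs together. Let $m\ge2$, fix $\delta\le\Delta$ and $\Delta$-windows $W_1,\ldots,W_m$, and put
\[
B_j=\{(t,y,z):\ t\in W_j,\ y\in S_{1j}^\Delta(t),\ z\in S_{2j}^\delta(t)\}.
\]
The Cauchy--Schwarz inequality and~\eqref{eq:window} give
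\begin{equation}\label{eq:one}
\mL^3(B_j)=\int_{W_j}w_{1j}^\Delta\, w_{2j}^\delta\lesssim\gamma\sqrt{\Delta/\delta}.
\end{equation}

\begin{lemma}\label{lem:twocol}
Let $I,J$ be intervals of length at most $n\delta$. Let $B$ be the set of points $(t,y,z,t',y',z')\in B_1\times B_2$ such that $y+y'\in I$ and $t+t'-z-z'\in J$. Then
\[
\mL^6(B)\lesssim\gamma^2(\delta+\sqrt\gamma).
\]
\end{lemma}

\begin{proof}
In this proof $K,K',U,U'$ denote $\delta$-windows. For $j\in\{1,2\}$ put
\[
g_{j,K}(t)=|S_{1j}^\Delta(t)\cap K|\cdot\mathbf 1_{W_j}(t),
\]
and let $N_{j,K}$ be the number of $U\subset W_j$ for which $K\times U$ meets $S_{1j}^\Delta$. The set $S_{1j}^\Delta\cap(\R\times W_j)$ is $\gamma$-monotone, so Lemmas~\ref{lem:operator} and~\ref{lem:cells} give
\begin{equation}\label{eq:count}
\|g_{j,K}\|^2\lesssim\gamma\delta,\qquad\sum_KN_{j,K}\lesssim\frac{\delta+\sqrt\gamma}{\delta^2}.
\end{equation}
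The function $g_{j,K}$ vanishes outside $N_{j,K}$ of the windows $U\subset W_j$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{U\subset W_j}\|g_{j,K}\mathbf 1_U\|\lesssim\sqrt{\gamma\delta N_{j,K}} .
\end{equation}

Write $K\sim K'$ if $K+K'$ meets $I$. Each window is related to $O(1)$ windows. For $U\subset W_1$ and $U'\subset W_2$, consider the part of $B$ on which $y\in K$, $y'\in K'$, $t\in U$ and $t'\in U'$. It is empty unless $K\sim K'$. On this part, $z+z'$ lies in the interval $U+U'-J$, which has length $O(\delta)$. Integration in $y$ and $y'$ contributes at most $g_{1,K}(t)\,g_{2,K'}(t')$. So Lemma~\ref{lem:pair}, applied to $S_{21}^\delta\cap(\R\times U)$ and $S_{22}^\delta\cap(\R\times U')$, bounds the measure of this part by a constant times
\[
\gamma\delta\,\|g_{1,K}\mathbf 1_U\|\,\|g_{2,K'}\mathbf 1_{U'}\| .
\]
Summing with the help of~\eqref{eq:cs}, we find
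\[
\mL^6(B)\lesssim\gamma^2\delta^2\sum_{K\sim K'}\sqrt{N_{1,K}N_{2,K'}}
\lesssim\gamma^2\delta^2\sum_K(N_{1,K}+N_{2,K}),
\]
and~\eqref{eq:count} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:many}
If $n\ge3$ and $2\le m\le n$, then $\mL^{nm}(E^*)\lesssim\gamma^m$.
\end{lemma}

\begin{proof}
On $E_{\Delta,\delta}$ the numbers $1-X_j$ are non-negative, and by~\eqref{eq:budgets} their sum is at most $m-n+n\Delta\le n\Delta$. Thus $(X_1,\ldots,X_m)$ lies in one of $O(1)$ products $W_1\times\cdots\times W_m$ of $\Delta$-windows. Fix such a product and use the coordinates~\eqref{eq:coords}.

Each of the strategies $\xb_4,\ldots,\xb_n$ has slack at most $\delta$, and so ranges over a set of measure at most $\delta$. Each triple $(X_j,Y_{1j},Y_{2j})$ lies in $B_j$. Once the triples with $j\ge3$ are fixed, \eqref{eq:budgets} confines the first two triples to a set of the form considered in Lemma~\ref{lem:twocol}. Together with~\eqref{eq:one}, this gives
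\[
\mL^{nm}(E_{\Delta,\delta})\lesssim\gamma^m\,\delta^{n-3}\Big(\frac\Delta\delta\Big)^{(m-2)/2}(\delta+\sqrt\gamma).
\]
Recall that $\gamma\le\delta\le\Delta<2$. If $m=2$, the right side is $O(\gamma^m(\Delta\delta)^{1/4})$. If $m\ge3$, then $n-3-(m-2)/2\ge-1/2$, and the right side is
\[
O\Big(\gamma^m\sqrt\Delta\,\big(\sqrt\delta+\sqrt{\gamma/\delta}\,\big)\Big).
\]
In both cases the sums over $\Delta$ and $\delta$ are geometric, and the total is $O(\gamma^m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:n2}, \ref{lem:few} and~\ref{lem:many}, the part of $E$ on which $s_1\ge\cdots\ge s_n$ has measure $O(\gamma^\kappa)$. After relabelling the players, the same holds for each of the $n!$ orderings of the slacks. Hence $\mL^{nm}(\mN_\eps)\le\mL^{nm}(E)\lesssim\gamma^\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}: the lower bound}\label{sec:sharp}

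We use two games. In both, $a_i=1$ and $\mR_j\equiv2$, and all CPRs have the same failure probability.

In the first game, $G_1$, we take $k_i=2n-1$, and the failure probability on $[0,1]$ is
\[
p^*(t)=\frac{(t-\tau)_+}{1-\tau},\qquad
\tau=\begin{cases}1/2,&m\le n,\\1-1/(2m),&m>n.\end{cases}
\]
The effective rate of return $1-2np^*$ is concave on $[0,1]$, so Assumption~\ref{ass:new} holds. Define
\[
Z=\begin{cases}
\{\xb\in C_m^n:\ X_j=\tau\text{ and }x_{ij}\ge1/(4n)\text{ for all }i,j\},&m\le n,\\
\{\xb\in C_m^n:\ s_i=0\text{ and }X_j\le\tau\text{ for all }i,j\},&m>n.
\end{cases}
\]
Let $\xb^0$ be the profile whose coordinates all equal $1/(2n)$ in the first case, and $1/m$ in the second. It satisfies the equations defining $Z$, and satisfies all the remaining inequalities strictly. So $Z$ is a polytope of dimension $nm-\min\{n,m\}$.

\begin{lemma}\label{lem:G1}
In $G_1$, no player can gain by deviating from a profile in $Z$ to any strategy in $C_m$. Moreover, $Z\subset\mN_0$.
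\end{lemma}

\begin{proof}
The effective rate equals $1$ on $[0,\tau]$ and never exceeds $1$. In particular $\omega_{ij}\ge\tau$, so the profiles in $Z$ respect the constraint policies. If $m>n$, each player has utility $1$, which is the largest possible.

Let $m\le n$. Player $i$ obtains $x_{ij}$ from CPR $j$, and a smaller investment yields less. If she adds $h\in(0,1/2]$, she obtains $(x_{ij}+h)(1-4nh)\le x_{ij}+h(1-4nx_{ij})\le x_{ij}$. A larger addition gives a negative utility from this CPR.
\end{proof}

For the second game, $G_2$, put $\theta=1/(8m)$. Choose a smooth function $\psi$ on $[\theta^n,\infty)$ with $\psi'>0$, $\psi(\theta^n)=-1$ and limit $1$ at infinity, such that $\psi(r)\le r$, with equality on $[3^{-n},2^{-n}]$. Let $\mF(0)=1$ and $\mF(t)=\psi((\theta/t)^n)$ for $t\in(0,1]$. Take $k_i=1$ and $p_j=(1-\mF)/2$ on $[0,1]$. The effective rate of return is then $\mF$, extended by $-1$ to the right of $1$, and
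\begin{equation}\label{eq:power}
\mF(t)\le(\theta/t)^n\ \text{ for }t>0,\qquad\text{with equality on }[2\theta,3\theta].
\end{equation}
On $[0,2\theta]$ we have $\mF\ge2^{-n}$, and on $[2\theta,1]$ the derivative $\mF'$ is negative and bounded away from zero. So Assumption~\ref{ass:new} holds. Note also that $\omega_{ij}>3\theta$.

\begin{lemma}\label{lem:G2}
In $G_2$, the profile $x_{ij}=t_j/n$ is a GNE for every $(t_1,\ldots,t_m)\in[2\theta,3\theta]^m$. If $n=2$, then $\mL^{2m}(\mN_\eps)\gtrsim\eps^{m/2}$ for $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
Any array of non-negative investments with all $X_j\le3\theta$ is a profile that respects the constraint policies. By~\eqref{eq:power}, an investment $z$ in a CPR in which the opponents invest $y>0$ yields at most $\theta^nz/(z+y)^n$. This expression is largest at $z=y/(n-1)$, which proves the first statement.

Let $n=2$, and let all $x_{ij}$ lie in $[\theta,3\theta/2]$. A player who invests $x$ against $y$ in some CPR can gain from that CPR at most
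\[
\frac{\theta^2}{4y}-\frac{\theta^2x}{(x+y)^2}=\frac{\theta^2(x-y)^2}{4y(x+y)^2}\le\frac{(x-y)^2}{16\theta}.
\]
So the profile is an $\eps$-GNE whenever $|x_{1j}-x_{2j}|\le\sqrt{\theta\eps/m}$ for all $j$. Such profiles form a set of measure $\gtrsim\eps^{m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $0<\rho<1/(2n)$, let $Z_\rho$ be the set of profiles within distance $\rho$ of $Z$ that satisfy $X_j\le\tau$ for all $j$. Near $\xb^0$, the requirements $\xb\in C_m^n$ and $X_j\le\tau$ amount to the non-negativity of $\min\{n,m\}$ independent affine functions whose common zeros form $Z$. These are the functions $\tau-X_j$ if $m\le n$, and the slacks if $m>n$. Hence
\[
\mL^{nm}(Z_\rho)\gtrsim\rho^{\min\{n,m\}}.
\]

In $G_1$, replace $p^*$ by any failure probability $p$ with $\sup|p-p^*|\le\rho$. The new effective rate is positive on $[0,\tau]$, so the profiles in $Z_\rho$ respect the new constraint policies. The new utilities differ from those of $G_1$ by at most $2n\rho$, and the utilities of $G_1$ are $O(1)$-Lipschitz on $C_m^n$. By Lemma~\ref{lem:G1}, a deviation from a profile in $Z_\rho$ therefore gains $O(\rho)$. Taking $\rho$ to be a small constant multiple of $\eps$, we get $Z_\rho\subset\mN_\eps$, and so
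\begin{equation}\label{eq:lower}
\mL^{nm}(\mN_\eps)\gtrsim\eps^{\min\{n,m\}} .
\end{equation}
The choice $p=p^*$ proves the first part unless $n=2$ and $m\le3$. That case follows from Lemma~\ref{lem:G2}.

For the second part, define $p$ on $[0,1]$ to be the Bernstein polynomial
\[
p(t)=\sum_{l=0}^Np^*(l/N)\binom Nl t^l(1-t)^{N-l}.
\]
It has $p(0)=0$ and $p(1)=1$, and for large $N$ it is uniformly within $\rho$ of $p^*$. For $t\in(0,1)$, the values $p'(t)$ and $p''(t)$ are combinations, with positive weights, of the first and second differences of the sequence $p^*(l/N)$, respectively. For large $N$ the differences of each order are non-negative and not all zero. Thus $p',p''>0$ on $(0,1)$, the effective rate $1-2np$ satisfies Assumption~\ref{ass:old}, and~\eqref{eq:lower} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}: exact equilibria}\label{sec:dim}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
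Consider first an arbitrary game. The profiles in which all slacks vanish lie in an affine space of dimension $nm-n$. The other GNEs are covered by countably many sets of the form
\[
A=\{\xb\in\mN_0:\ s_i\ge1/q,\ \ \{j:x_{ij}>0\}=J,\ \ X_j\in W_j\text{ for all }j\},
\]
where $i\in[n]$, $J\subset[m]$, $q$ is a positive integer, and the $W_j$ are intervals of length $1/q$.

For each $j$ the set $\{(Y_{ij},X_j):\xb\in A\}$ satisfies $(y-y')(t-t')\ge0$ for any two of its points. For $j\in J$ this is the first part of Lemma~\ref{lem:exchange}, and for $j\notin J$ it holds because $Y_{ij}=X_j$. Consequently
\[
|y-y'|+|t-t'|=|(y+t)-(y'+t')|,
\]
so on $A$ both $Y_{ij}$ and $X_j$ are Lipschitz functions of $Y_{ij}+X_j$. A profile is a linear function of the pairs $(Y_{ij},X_j)_{j\in[m]}$ and the strategies of $n-2$ of the opponents of $i$. Hence $A$ is a Lipschitz image of a subset of $\R^{m+(n-2)m}$, and $\dim_HA\le nm-m$. This proves the first bound.

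Now suppose that the $\mF_{ij}$ are twice differentiable on $(0,1)$, with negative derivative. Divide $\mN_0$ into finitely many pieces, according to the supports $J_i=\{j:x_{ij}>0\}$ and to which slacks vanish. Consider one piece. If $j\in J_i$, then $X_j<\omega_{ij}$. Otherwise $X_j=\omega_{ij}$ and $\mF_{ij}(X_j)\le0$, and player $i$ would gain by halving $x_{ij}$. Fix $i$, and for $j\in J_i$ put
\[
P_j=\mF_{ij}(X_j)>0,\qquad Q_j=\mF'_{ij}(X_j)<0,\qquad\varphi_j(z)=a_iz^{a_i-1}P_j+z^{a_i}Q_j .
\]
The marginal utility of player $i$ from CPR $j$ is $\varphi_j(x_{ij})$, and $\varphi_j'<0$ on $(0,\infty)$.

If $s_i>0$, these marginal utilities vanish, so $x_{ij}=-a_iP_j/Q_j$. If $s_i=0$, there is $\lambda$ such that
\[
\varphi_j(x_{ij})=\lambda\quad(j\in J_i),\qquad\sum_{j\in J_i}x_{ij}=1 .
\]
These are the first order conditions used in~\cite{PPATP}. Regard $P_j>0$ and $Q_j<0$ as parameters. As the $\varphi_j$ are strictly decreasing, the system has at most one solution with positive $x_{ij}$. Its Jacobian in the unknowns $(x_{ij})_{j\in J_i}$ and $\lambda$ is invertible, because $\sum_j1/\varphi_j'(x_{ij})\ne0$. By the implicit function theorem, the parameters for which a solution exists form an open set, on which the solution is smooth.

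It follows that, on our piece, $\xb$ is the value at $(X_j)_{j\in J_1\cup\dots\cup J_n}$ of a differentiable map defined on an open subset of $\R^d$, where $d\le m$. The domain of a differentiable map is a countable union of sets on which the map is Lipschitz. The second bound follows.

The two bounds are attained by $G_1$ and $G_2$, respectively, by Lemmas~\ref{lem:G1} and~\ref{lem:G2}.
\end{proof}

\section{Concluding remarks and conjectures}\label{sec:end}

Our theorems bound the size of the set of equilibria. They do not assert that a GNE exists when Assumption~\ref{ass:old} fails. Nor do they address the conjectures of~\cite{PPATP} on finiteness and uniqueness under Assumption~\ref{ass:old}, for which the comparison of marginal utilities in~\cite{ORS,Harks} is the natural tool. The two games of Section~\ref{sec:sharp} do show the limits of such statements. The set $\mN_0$ is infinite for $G_1$, whose effective rate is concave and non-increasing but has a kink, and also for $G_2$, whose effective rate is smooth and decreasing on $(0,1)$ but not concave.

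Under Assumption~\ref{ass:new}, Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the optimal exponent for all $n\ge2$ and $m\ge1$. Under Assumption~\ref{ass:old} they determine the optimal uniform exponent except when $n=2$ and $m\le3$, where it lies between $m/2$ and $\min\{2,m\}$. The example that gives $m/2$ relies on a convex stretch of the effective rate, which suggests the following.

\begin{conjecture}
Let $n=2$ and $m\le3$. Under Assumption~\ref{ass:old}, and with $\eta=\frac12\min_{i,j}\mF_{ij}(0)$, Theorem~\ref{thm:main} remains true when $\kappa$ is replaced by $\min\{2,m\}$.
\end{conjecture}

\end{document}
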